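# Delay-Optimal and Energy-Efficient Communications with Unknown Statistics: Logarithmic Regret under Strongly Convex Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study what a transmitter loses by not knowing the statistics of its traffic and channel. We consider a single link with finitely many arrival and channel states, real-valued rates, an unlimited buffer, and smooth, strongly convex power functions such as the Shannon formula. The cost over a known horizon of $N$ timeslots is the energy plus $1/\mu$ times the total backlog. We show that a policy optimized for a wrong model loses at most $\kappa$ times the relative entropy of the true law with respect to that model. The constant $\kappa=O(\mu)$ does not depend on $N$, and both laws are arbitrary. Hence every universal source code yields a universal scheduler. For Markovian arrivals and fading, we show that a threshold-based policy built from empirical transition frequencies has regret $O(\log N)$. For an irreducible chain, the constant in this bound is independent of $\mu\ge1$, so learning does not become more expensive as the tolerated delay grows. We finally show that the orders $\mu$ and $\log N$ cannot be improved in general, and that integer rates can force a regret of order $\sqrt N$.

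## I. Introduction

A wireless transmitter can save energy by holding packets until the channel improves or the traffic subsides. How long it should wait depends on the statistics of both, which a deployed device rarely knows. In this work, we aim to determine the price of that ignorance.

The optimal delay-power tradeoff is well studied when the statistics are known. In [2], Berry and Gallager formulated it for fading channels by dynamic programming. In [1], Zhao, Chen, Lee, and Shroff treated Markovian arrivals with integer rates, and obtained the tradeoff curve from threshold-based policies. They also proposed a trajectory-sampling version of their algorithm that needs no arrival statistics, but gave no performance guarantee for it. Their work raises two questions. How quickly can the optimal tradeoff be reached from one observed trajectory? How much is lost if the traffic is only approximately Markovian?

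Learning methods for such systems were developed in [3]–[5], with an emphasis on convergence. In [6], Neely bounded the time needed to approach the minimum stabilizing power, which is one end of the tradeoff curve. For finite Markov decision processes, the worst-case regret bound in [7] has order $\sqrt N$ up to logarithms. The logarithmic bound given there depends on an optimality gap and on the size and diameter of the state space. The dependence on the state space was removed for a controlled birth-and-death queue in [8], still at order $\sqrt N$. Regret bounds for throughput maximization over unknown Markov channels were recently given in [9]. For buffering problems with arbitrary inputs, the best of $J$ given policies can be matched with regret $O(\sqrt{N\log J})$ [10].

Faster rates are known in other models. For linear systems with quadratic costs, a model error has a quadratic effect [11], and polylogarithmic regret against linear controllers is achievable [12]. The repeated newsvendor problem, which carries no state between periods, has logarithmic regret for continuous demand [13]. In investment, the gain in expected log-wealth from side information is at most the mutual information [14], and universal portfolios exist [15]. For general bounded losses without memory, the corresponding bound has order $\sqrt{ND}$, where $D$ is a relative entropy [16]. These results do not cover a transmission queue, whose backlog is constrained, whose optimal policy is nonlinear, and whose memory grows with the delay.

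In this work, we consider real-valued rates and strongly convex power functions. We first show that a wrong model costs at most $\kappa D$, with no factor that grows with the horizon. No stationarity, mixing, or Markov property is required. This bounds both the value of side information and the error of a Markov approximation. It also shows that the best of $J$ policies can be matched within $\kappa\ln J$ on every input sequence.

We then analyze a trajectory-sampling algorithm and prove that its regret is $O(\mu\log N)$ for every Markov chain of arrival and channel states. For irreducible chains, we remove the dependence on $\mu$. We are not aware of an earlier bound of either type for the delay-power problem.

The exponential inequality behind our first result is an instance of the central condition of statistical learning. Its relation to Vovk's mixability [18] is developed in [17]. Our contribution is to prove it for the total cost of a controlled queue, with a constant that is independent of the horizon. Our curvature estimate is a relative of the concavity theorem for consumption functions in [19].

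The system model is given in Section II. Section III bounds the cost of a mismatched model, and Section IV treats Markovian arrivals and fading. Lower bounds and conclusions follow in Sections V and VI.

## II. System Model

We consider timeslots $n=1,\dots,N$. At the beginning of timeslot $n$, the transmitter observes an input $x_n$ from a set $\mathcal X$ of $K$ elements. The input specifies the amount of arriving data $a(x_n)\in[0,A]$, where $A\ge1$, and the current power function $P_{x_n}$. For example, $x_n$ may be the pair formed by the arrival rate and the channel state.

Each $P_x:[0,\infty)\to[0,\infty)$ is known, nondecreasing, and twice continuously differentiable, and satisfies
$$P_x''(s)\ge m>0 .$$
The Shannon functions $(2^s-1)/|h|^2$, with finitely many nonzero channel coefficients $h$, meet these conditions. Unlike in [1], the rates are real-valued and the buffer is unlimited. The queue length $q_n$, the rate $s_n$, and the remaining backlog $b_n$ satisfy
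$$q_n=b_{n-1}+a(x_n),\qquad 0\le s_n\le q_n,\qquad b_n=q_n-s_n,\qquad b_0=0 .$$
A policy $F$ chooses $s_n$ from $x_1,\dots,x_n$. It knows $N$ and may use independent randomization.

Let $c=\max_xP_x'(A+1)$. Data left at the end is charged $c$ units of energy per unit. Given a weight $\mu\ge1$ and $\theta=1/\mu$, the cost is
$$C(F)=\Big(\sum_{n=1}^NP_{x_n}(s_n)+c\,b_N\Big)+\theta\sum_{n=1}^Nb_n .$$
The first term is the energy, and $\sum_nb_n$ is the total waiting time. Thus, $C$ is the Lagrangian of the tradeoff, and a larger $\mu$ selects a point with a larger delay. A weight below one can be reduced to $\mu=1$ by changing the unit of energy.

When the input sequence has law $\mathsf P$, we define the regret of $F$ as
$$\operatorname{Reg}(F,\mathsf P)=\mathbb E_{\mathsf P}C(F)-\min_{F'}\mathbb E_{\mathsf P}C(F').$$
No policy with the same or smaller expected waiting time can save more than $\operatorname{Reg}(F,\mathsf P)$ in expected energy. Hence the average power of $F$ is within $\operatorname{Reg}(F,\mathsf P)/N$ of the optimal $N$-slot tradeoff curve.

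We use the constants
$$\bar b=\frac{\mu c^2}{m},\qquad \bar p=c+\frac{c^2}{m}+A,\qquad \kappa=\frac{36\,\mu\,\bar p^{\,3}}{m}.\tag{1}$$
Note that $\bar p$ is independent of $\mu$, and that $\bar p\,\bar b\le\kappa/36$. Entropies, mutual information, and the relative entropy $D(\cdot\|\cdot)$ are measured in nats.

## III. The Cost of a Mismatched Model

In this section, we first describe the optimal policy for a given model in terms of prices. We then bound its loss under a different law, and finally remove probabilistic assumptions altogether.

### A. The Optimal Policy for a Given Model

A model $\mathsf M$ specifies conditional probabilities $\mathsf M(x\mid x_1,\dots,x_n)$ for all histories. Its optimal policy $F_{\mathsf M}$ is obtained from $W_N(y)=(\theta+c)y$ and
$$
\begin{aligned}
V_n(q)&=\min_{s,y\ge0,\ s+y=q}\{P_{x_n}(s)+W_n(y)\},\\
W_{n-1}(y)&=\theta y+\mathbb E_{\mathsf M}\big[V_n(y+a(x_n))\mid x_1,\dots,x_{n-1}\big].
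\end{aligned}\tag{2}
$$
The dependence on the history is suppressed. We call the derivatives $v_n=V_n'$ and $w_n=W_n'$ prices, taking right derivatives at zero.

**Lemma 1.** For every model, timeslot, and history, the following statements hold.

1. $V_n$ and $W_n$ are convex and continuously differentiable. The minimizer $(s,y)$ in Eq. (2) is unique, and both coordinates are nondecreasing in $q$. We have $v_n(q)\le P'_{x_n}(s)$, with equality if $s>0$, and $v_n(q)\le w_n(y)$, with equality if $y>0$.
2. If $q\le\bar b+A$, then $y\le\bar b$, $s\le\bar p/m$, and $\min_xP_x'(0)\le v_n(q)\le\bar p$.
3. If a second model satisfies $|\hat w_n-w_n|\le\delta$ on $[0,\bar b]$, then $|\hat v_n(q)-v_n(q)|\le\delta$ and $|\hat s-s|\le\delta/m$ for all $q\le\bar b+A$.

*Proof:* See Appendix A. ∎

The monotonicity in the first statement is the real-valued form of the threshold structure in [1]. By the second statement, every $F_{\mathsf M}$ belongs to the set $\bar{\mathcal F}$ of deterministic policies whose backlog never exceeds $\bar b$.

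We identify a deterministic policy with its backlogs at the finitely many histories. Then $\bar{\mathcal F}$ is compact and convex, and $C(F)$ is convex and continuous in $F$ for each input sequence $\omega$. For any function $\Phi(F,\omega)$ that is convex and continuous in $F$, the minimax theorem [20] gives
$$\min_{F\in\bar{\mathcal F}}\max_\omega\Phi(F,\omega)=\max_{\mathsf M}\min_{F\in\bar{\mathcal F}}\mathbb E_{\mathsf M}\Phi(F,\omega).\tag{3}$$

### B. The Energy-Information Inequality

Fix an input sequence. A *priced schedule* consists of feasible rates $s_n^*$ with backlogs $b_n^*\le\bar b$, together with prices $p_n\in[0,\bar p]$ and price forecasts $\tilde p_n\in[0,\bar p]$. We require $\tilde p_N=p_{N+1}=c$ and, for $n\le N$,
$$
\begin{aligned}
p_n&\le P'_{x_n}(s^*_n),&&\text{with equality if }s_n^*>0,\\
p_n&\le\theta+\tilde p_n,&&\text{with equality if }b_n^*>0 .
\end{aligned}\tag{4}
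$$
By Lemma 1, $F_{\mathsf M}$ generates a priced schedule, with $p_n=v_n(q_n)$ and $\tilde p_n=\mathbb E_{\mathsf M}[p_{n+1}\mid x_1,\dots,x_n]$.

A competing schedule can gain only by exploiting the forecast errors $\xi_n=p_{n+1}-\tilde p_n$. The next lemma shows that it must also pay for the squares of these gains.

**Lemma 2.** Let a priced schedule have cost $C^*$. Let another feasible schedule on the same input have rates $s_n$, backlogs $b_n$, and cost $C$. With $z_n=b_n-b_n^*$, we have
$$C-C^*\ge\sum_{n=1}^N\Big[\frac m2(s_n-s_n^*)^2+z_n\xi_n\Big].\tag{5}$$
If also $b_n\le\bar b$ for all $n$, then
$$C-C^*\ge\sum_{n=1}^{N-1}\psi_n(\xi_n),\qquad \psi_n(\xi)=\beta_nz_n\xi+\frac4\kappa z_n^2\xi^2,\tag{6}$$
where $\beta_n\in[0,2]$ is a function of $z_n$ and $\tilde p_n$ only.

*Proof:* See Appendix B. ∎

**Theorem 1.** For every horizon $N$, every model $\mathsf M$, and every policy $F$,
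$$\mathbb E_{\mathsf M}\exp\Big(\frac{C(F_{\mathsf M})-C(F)}{\kappa}\Big)\le1 .\tag{7}$$
Consequently, for every law $\mathsf P$ of the input sequence,
$$\operatorname{Reg}(F_{\mathsf M},\mathsf P)\le\kappa\,D(\mathsf P\|\mathsf M).\tag{8}$$

*Proof:* By conditioning on its randomization, we may assume that $F$ is deterministic. Apply Eq. (3) to $\Phi(F',\omega)=C(F')-C(F)$. The right side is nonpositive, because the optimal policy of each model lies in $\bar{\mathcal F}$. Thus, some policy in $\bar{\mathcal F}$ costs no more than $F$ on every input sequence, and we may assume that $F\in\bar{\mathcal F}$.

Apply Eq. (6) to the priced schedule of $F_{\mathsf M}$, and put $t_n=-\beta_nz_n\xi_n/\kappa$. Then $|t_n|\le2\bar b\bar p/\kappa\le1/18$ and $-\psi_n(\xi_n)/\kappa\le t_n-t_n^2$. Since $e^{t-t^2}\le1+t$ for $t\ge-1/2$, we obtain
$$\exp\Big(\frac{C(F_{\mathsf M})-C(F)}{\kappa}\Big)\le\prod_{n=1}^{N-1}(1+t_n).$$
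The coefficient $\beta_nz_n$ is determined by $x_1,\dots,x_n$, and $\xi_n$ has conditional mean zero under $\mathsf M$. Hence the product has mean one, which proves Eq. (7).

For any $Y$, Jensen's inequality gives $\mathbb E_{\mathsf P}Y\le D(\mathsf P\|\mathsf M)+\ln\mathbb E_{\mathsf M}e^Y$. Taking $Y=(C(F_{\mathsf M})-C(F_{\mathsf P}))/\kappa$ proves Eq. (8). ∎

The quantity $D(\mathsf P\|\mathsf M)$ is the redundancy of a source code designed for $\mathsf M$. Thus, a model that compresses the input well also schedules it well.

**Corollary 1.**

1. Revealing a finite-valued random variable $Z$ before the first timeslot lowers the optimal expected cost by at most $\kappa I(Z;x_1,\dots,x_N)$.
2. Let the input be stationary, with $H_k=H(x_{k+1}\mid x_1,\dots,x_k)$ and $H_\infty=\lim_kH_k$. The policy optimized for its Markov approximation of order $k$ loses at most $\kappa(H_k-H_\infty)$ per timeslot.
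3. For each $L$ and $N$, a single policy has regret at most $\kappa(LK)^2\ln(2N)$ for all hidden Markov inputs with $L$ hidden states.

*Proof:* For the first statement, take $\mathsf M$ to be the marginal law of the input and $\mathsf P$ its law given $Z$, and average Eq. (8). For the second, the relative entropy equals $\sum_{n=k+1}^N(H_k-H_{n-1})\le N(H_k-H_\infty)$.

For the third, the hidden state and the input together form a Markov chain with $K'=LK$ states. Mix over all such chains, using a uniform initial state and independent uniform priors on the rows. If a row is used $j$ times, its mixture assigns equal probability to each of at most $(j+1)^{K'-1}$ types. Hence the mixture probability of each path is at least its true probability divided by $K'N^{K'(K'-1)}$. This bound survives summation over the hidden states, and Eq. (8) applies. ∎

For $k=1$, the second statement bounds the error of using the Markov model of [1] for general stationary traffic.

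### C. Arbitrary Arrival and Channel Sequences

For a transition matrix $\Gamma$ on $\mathcal X$, let $F_\Gamma$ denote the optimal policy of the corresponding Markov model.

**Theorem 2.** Given deterministic policies $F_1,\dots,F_J$, there is a deterministic policy $F$ such that, on every input sequence,
$$C(F)\le\min_jC(F_j)+\kappa\ln J .$$
There is also a deterministic policy $F$ such that, on every input sequence,
$$C(F)\le\inf_\Gamma C(F_\Gamma)+\kappa\big(K^2\ln(KN^3+1)+1\big).$$

*Proof:* Let $\Phi(F,\omega)=J^{-1}\sum_j\exp((C(F)-C(F_j))/\kappa)$. By Eq. (7), the right side of Eq. (3) is at most one. Hence some $F$ satisfies $\Phi(F,\omega)\le1$ for all $\omega$, which gives the first claim.

We apply this claim to the matrices whose entries are multiples of $1/(KN^3)$. There are at most $(KN^3+1)^{K^2}$ of them. Every $\Gamma$ is within $N^{-3}$ of one of them in the $\ell^1$ norm of each row. By Eq. (2) and Lemma 1, the prices of these two models differ by at most $\bar p/N^2$. Their rates at a common queue length thus differ by at most $\bar p/(mN^2)$.

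The map $q\mapsto y$ is 1-Lipschitz, because $s$ and $y$ are both nondecreasing. Therefore, the two backlogs differ by at most $\bar p/(mN)$ on any input, and the two rates by at most twice this amount. The costs then differ by at most $4\bar p^2/m\le\kappa$. ∎

The policies in Theorem 2 are defined by convex programs of exponential size. For Markovian inputs, a much simpler policy suffices.

## IV. Threshold-Based Learning under Markovian Arrivals and Fading

In this section, the input is a Markov chain with an unknown transition matrix $\Gamma$ and an arbitrary initial law. The arrivals and the channel may be correlated with each other and over time.

### A. The Trajectory-Sampling Algorithm

Algorithm 1 follows the optimal threshold-based policy for the empirical transition matrix. As in [7], an estimate is updated when its sample size doubles. The recursion (2), which we assume is solved exactly, is recomputed at most $K(1+\log_2N)$ times.

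> **Algorithm 1: Scheduling without arrival or channel statistics**
>
> Initialize $\hat\Gamma$ to any transition matrix. In each timeslot $n$:
>
> 1. Observe $x_n$. If $n\ge2$, record the transition $(x_{n-1},x_n)$.
> 2. If the number of recorded transitions out of $x_{n-1}$ has just reached one of $1,2,4,\dots$, replace that row of $\hat\Gamma$ by their empirical distribution.
> 3. Transmit at the rate that Eq. (2) prescribes for the model $\hat\Gamma$ at $(n,q_n,x_n)$.

**Theorem 3.** For every Markov chain on $\mathcal X$, the regret of Algorithm 1 is at most $\frac12\kappa K^2(1+\ln N)$.

*Proof:* Let $\hat\Gamma_n$ be the matrix used in timeslot $n$, and let $p_n$ and $\tilde p_n$ be the price and forecast computed from it. By Lemma 1, the algorithm generates a priced schedule. Applying Eq. (6) with the competitor $F_\Gamma$, we bound the regret by $-\sum_n\mathbb E\psi_n(\xi_n)$.

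Let $\xi_n^\circ$ be the forecast error that would result if $p_{n+1}$ were still computed from $\hat\Gamma_n$. It equals $\xi_n$ except at an update, where
$$\psi_n(\xi_n^\circ)-\psi_n(\xi_n)\le2\bar b\bar p+4(\bar b\bar p)^2/\kappa\le\kappa/16 .$$

Let $\gamma$ and $\hat\gamma$ be the rows of $\Gamma$ and $\hat\Gamma_n$ at $x_n$. As a function of $x_{n+1}$, the error $\xi^\circ_n$ has mean zero under $\hat\gamma$. If $x_n$ was visited before, then $\hat\gamma$ vanishes wherever $\gamma$ does. Completing the square gives
$$\mathbb E[\psi_n(\xi_n^\circ)\mid x_1,\dots,x_n]=\sum\gamma\Big[\beta_n\Big(1-\frac{\hat\gamma}{\gamma}\Big)z_n\xi_n^\circ+\frac4\kappa(z_n\xi_n^\circ)^2\Big]\ge-\frac\kappa4\chi^2,$$
where $\chi^2=\sum(\hat\gamma-\gamma)^2/\gamma$ and both sums run over the support of $\gamma$. At a first visit, we use $\psi_n\ge-\kappa/4$.

We generate the chain from an infinite i.i.d. list of successors for each state. Let $\chi^2_{x,j}$ be the value of $\chi^2$ for the first $j$ successors of $x$. Then
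$$\mathbb E\chi^2_{x,j}\le(K-1)/j.\tag{9}$$
The $i$th visit to $x$, for $i\ge2$, uses a deterministic sample size $j\ge i/2$. Since $\chi^2\ge0$, we may sum over all $i\le N$, whether or not the visit occurs. The regret is therefore at most
$$\frac\kappa4\big[K+2K(K-1)\ln N\big]+\frac\kappa{16}K(1+\log_2N)\le\frac\kappa2K^2(1+\ln N).\qquad∎$$

### B. A Regret Bound That Is Independent of the Delay

The bound in Theorem 3 grows with $\mu$. This might seem unavoidable, since an error in $\hat\Gamma$ affects the price forecast throughout a busy period, and busy periods become long as $\mu$ grows. However, the rate also reacts to the backlog, and this feedback damps the error. For an irreducible chain, the damping is as strong as the accumulation.

**Lemma 3.** Let $\Gamma$ be irreducible, with all positive entries at least $\gamma_{\min}$. Let the transition matrix $\hat\Gamma$ satisfy $|\hat\Gamma-\Gamma|\le\varepsilon\Gamma$ entrywise, where $\varepsilon\le1/2$. Then
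$$|\hat v_n(q,x)-v_n(q,x)|\le L_0\,\varepsilon\qquad\text{for all }n,\ x,\text{ and }q\le\bar b+A,$$
where $L_0$ depends only on the power functions, $A$, $K$, and $\gamma_{\min}$.

*Proof:* See Appendix C. ∎

**Theorem 4.** Let $\Gamma$ be irreducible, with all positive entries at least $\gamma_{\min}$. For all $N$ and all $\mu\ge1$, the regret of Algorithm 1 is at most $C_0(1+\ln N)$. The constant $C_0$ depends only on the power functions, $A$, $K$, and $\gamma_{\min}$.

*Proof:* Let $J_n(s)=P_{x_n}(s)+W_n(q_n-s)$ be computed from $\Gamma$ at the queue length of the algorithm, and define $\hat J_n$ from $\hat\Gamma_n$ in the same way. Let $s_n$ and $\hat s_n$ be their minimizers. Telescoping Eq. (2), we find that the regret equals $\sum_n\mathbb E[J_n(\hat s_n)-J_n(s_n)]$.

Let $\delta_n$ be the maximum of $|\hat w_n-w_n|$ on $[0,\bar b]$. The strong convexity of $\hat J_n$ gives
$$J_n(\hat s_n)-J_n(s_n)\le\delta_n|\hat s_n-s_n|-\frac m2(\hat s_n-s_n)^2\le\frac{\delta_n^2}{2m}.$$
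Let $\varepsilon_n\in[0,\infty]$ be the infimum of all $\varepsilon$ with $|\hat\Gamma_n-\Gamma|\le\varepsilon\Gamma$. We always have $\delta_n\le\bar p$. If $\varepsilon_n\le1/2$, then Lemma 3 gives $\delta_n\le(L_0+\bar p)\varepsilon_n$. Hence $\delta_n\le(L_0+2\bar p)\min\{\varepsilon_n,1\}$.

From any state, each state is visited within the next $K$ timeslots with probability at least $\gamma_{\min}^K$. By Hoeffding's inequality, there is $\nu>0$ such that every row of $\hat\Gamma_n$ is based on at least $\nu n$ samples, except with probability $O(1/n)$. Outside the exceptional event,
$$\varepsilon_n^2\le\frac1{\gamma_{\min}}\sum_x\ \sum_{i\ge0:\ 2^i\ge\nu n}\chi^2_{x,2^i}.$$
By Eq. (9), we obtain $\mathbb E\min\{\varepsilon_n^2,1\}=O(1/n)$. The constants here depend only on $K$ and $\gamma_{\min}$. Summing over $n$ completes the proof. ∎

As a result, the average power of Algorithm 1 is within $C_0(1+\ln N)/N$ of the optimal tradeoff curve, however large a delay is selected.

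## V. Lower Bounds

In this section, we present two examples over a static channel. The first shows that the orders obtained above are necessary.

**Theorem 5.** Let $P(s)=s^2/2$, let $\mu$ and $J$ be positive integers, and let $N=2\mu J$. The input consists of $J$ frames. Frame $j$ has $\mu$ timeslots with $4$ arrivals each, followed by $\mu$ timeslots with $B_j$ arrivals each. Under $\mathsf P_\lambda$, the $B_j$ are i.i.d. Bernoulli variables with mean $\lambda\in[1/4,3/4]$. Then every policy $F$ satisfies
$$\sup_\lambda\operatorname{Reg}(F,\mathsf P_\lambda)\ge\frac{\mu}{1280}\ln(J+1),$$
while some model satisfies $D(\mathsf P_\lambda\|\mathsf M)\le\ln(J+1)$ for all $\lambda$.

*Proof:* In the $i$th timeslot of the first and second halves of frame $j$, respectively, consider the rates
$$3+\frac{\lambda-\theta}2-(i-1)\theta\qquad\text{and}\qquad2+B_j-\frac{\lambda+\theta}2-(i-1)\theta .$$
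The first rates are positive and below $4$. The second rates exceed $B_j$, and the sum over the frame is $\mu(4+B_j)$. The schedule is therefore feasible and empties the buffer at the end of each frame.

Let $p_n$ equal the rate, and let $\tilde p_n$ be the conditional mean of $p_{n+1}$ under $\mathsf P_\lambda$, with $p_{N+1}=c=5$. Direct substitution gives $p_n=\theta+\tilde p_n$ within a frame and $p_n<\theta+\tilde p_n$ at its end. Hence this is a priced schedule. By Eq. (5), the regret of $F$ is at least $\frac12\sum_n\mathbb E(s_n-s_n^*)^2$.

In the first half of frame $j$, we can write $s_n-s_n^*=(\hat\lambda_n-\lambda)/2$, where $\hat\lambda_n$ is an estimator based on $B_1,\dots,B_{j-1}$. Give $\lambda$ the density $4\cos^2(2\pi(\lambda-\frac12))$ on $[1/4,3/4]$. Its Fisher information is $16\pi^2$, and that of each sample is at most $16/3$. The van Trees inequality [21] bounds the average squared error of any estimator from below by
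$$\frac1{16\pi^2+16(j-1)/3}\ge\frac1{160j}.$$
The average regret is thus at least $\frac\mu8\sum_{j\le J}\frac1{160j}$, which proves the first claim.

Finally, the uniform mixture over $\lambda\in[0,1]$ gives each sequence with $k$ ones the probability $1/\big((J+1)\binom Jk\big)$. This is at least its probability under $\mathsf P_\lambda$ divided by $J+1$. ∎

In this example $\bar p=34$ for every $\mu$. Thus, the best constant in Eq. (8) has order exactly $\mu$. For $\mu=1$, the arrival rate is an irreducible three-state Markov chain with $\gamma_{\min}=1/4$, so the order $\log N$ in Theorems 3 and 4 is also necessary.

The second example shows that these results cannot extend to the integer rates of [1].

**Theorem 6.** Let the rates be restricted to $\{0,1,2\}$, with powers $0$, $1$, and $7/2$. Let $\mu=1$, and charge $5/2$ for each packet left at the end. Let the input consist of $J$ three-slot frames with arrivals $(2,B_j,0)$, where the $B_j$ are i.i.d. Bernoulli variables with mean $\lambda$. Then every policy has regret at least $\sqrt J/32$ for one of the two values $\lambda=\frac12\pm\frac1{8\sqrt J}$.

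*Proof:* Subtract the unavoidable cost of one per packet. A policy that sends two packets in the first timeslot of frame $j$ pays at least $3/2$ more in that frame. Any other choice pays at least $1+B_j$ more. A policy that knows $\lambda$ attains $\min\{3/2,1+\lambda\}$ per frame. Each wrong first choice therefore loses at least $\delta=1/(8\sqrt J)$ in expectation.

The relative entropy between the two input laws is at most $32J\delta^2/3=1/6$. By Pinsker's inequality, their total variation distance is below $1/2$. Averaged over the two laws, each first choice is thus wrong with probability at least $1/4$, and the regret is at least $J\delta/4$. ∎

Each of these two laws has relative entropy at most $\ln2$ with respect to their equal mixture. Hence, with integer rates, Eq. (8) fails for every constant that is independent of $N$.

## VI. Conclusion

In this paper, we have bounded the price of unknown statistics on a single link with real-valued rates and strongly convex power functions. A wrong model costs at most $\kappa$ per nat of relative entropy, and the order $\kappa=O(\mu)$ is optimal. For irreducible Markovian inputs, a threshold-based trajectory-sampling algorithm comes within $O((\log N)/N)$ of the optimal tradeoff curve, uniformly in the weight $\mu\ge1$. We have not optimized the numerical constants or the dependence on $K$. Our policies select the operating point through $\mu$, and meeting a prescribed power budget at the same rate remains open.

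## Appendix A: Proof of Lemma 1

We write $P$ for $P_{x_n}$ and use backward induction on $n$.

The minimizer is unique because $P$ is strictly convex. Extend $P$ and $W_n$ by $+\infty$ to negative arguments. Their infimal convolution $V_n$ is convex and satisfies $\partial V_n(q)=\partial P(s)\cap\partial W_n(y)$. For $q>0$, one of $s$ and $y$ is positive, so this set is a single point. At zero, $v_n(0)=\min\{P'(0),w_n(0)\}$. This proves the differentiability and the price relations.

It follows that $s=\sigma(v_n(q))$, where $\sigma$ is the inverse of $P'$, extended by zero below $P'(0)$. The function $\sigma$ is nondecreasing and $1/m$-Lipschitz. Hence $s$ is nondecreasing in $q$. If $q'>q$ and $y'<y$, then $s'>s$ and
$$v_n(q')=P'(s')>P'(s)\ge v_n(q)=w_n(y)\ge w_n(y')\ge v_n(q'),$$
which is impossible. This proves the first statement.

We next bound the prices. Since $v_n(q)$ equals $P'(s)$ or $w_n(y)$, induction gives
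$$v_n\ge\min_xP'_x(0),\qquad w_n\ge\theta+\min_xP_x'(0).\tag{10}$$
We claim that $v_n(q)\le c+\theta q$. By induction, $w_n(y)\le c+\theta(y+A+1)$. If $s\le A+1$, then $v_n(q)\le P'(s)\le c$. Otherwise $y<q-A-1$, and $v_n(q)\le w_n(y)\le c+\theta q$.

With $R=c/m$, we also claim that $w_n(y)\ge\min\{c,\theta y/R\}$. This holds for $n=N$. Suppose that it holds for $n$. If $s\ge R$, then $v_n(q)\ge ms\ge c$. If $s<R<q$, then $y>q-R>0$ and $v_n(q)=w_n(y)$. If $q\le R$, we use $v_n(q)\ge0$. In each case $v_n(q)\ge\min\{c,\theta(q-R)/R\}$, which gives the claim for $n-1$.

Now let $q\le\bar b+A$. If $y\ge\bar b=cR/\theta$, then $P'(s)\ge v_n(q)=w_n(y)\ge c$. This forces $s\ge A+1$, contrary to $s+y=q$. Hence $y<\bar b$. Moreover, $ms\le v_n(q)\le c+\theta(\bar b+A)\le\bar p$. This proves the second statement.

For the third statement, the case $q=0$ follows from the formula for $v_n(0)$. Let $q>0$, and suppose that $\hat v_n(q)>v_n(q)+\delta$. Then $\hat s\ge s$ and $\hat y\le y$. If $y>0$, we get $\hat v_n(q)\le\hat w_n(y)\le v_n(q)+\delta$. If $y=0$, both prices equal $P'(q)$. Either case is a contradiction. Symmetry and the Lipschitz bound on $\sigma$ complete the proof. ∎

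## Appendix B: Proof of Lemma 2

Let $z_0=0$, $u_n=z_n-z_{n-1}=s_n^*-s_n$, and $\ell_n=\theta+\tilde p_n-p_n$. By Eq. (4), $\ell_n\ge0$, and $\ell_n>0$ implies $b_n^*=0$. Hence $z_n\ell_n\ge0$.

Strong convexity and Eq. (4) give $P_{x_n}(s_n)-P_{x_n}(s_n^*)\ge-p_nu_n+\frac m2u_n^2$. Summing by parts with $p_{N+1}=c$, we obtain
$$C-C^*\ge\sum_{n=1}^N\Big[\frac m2u_n^2+z_n\ell_n+z_n\xi_n\Big].\tag{11}$$
This proves Eq. (5).

Now assume that $|z_n|\le\bar b$, and define
$$\alpha=\frac4\kappa=\frac{m\theta}{9\bar p^3},\qquad f(p)=\alpha p(4\bar p-p).$$
On $[0,\bar p]$ we have $0\le f\le3\alpha\bar p^2$ and $2\alpha\bar p\le f'\le4\alpha\bar p$. Consequently,
$$2f^2/m\le\theta f',\qquad \bar b f'\le4/9 .\tag{12}$$

We add $z_{n-1}^2f(p_n)-z_n^2f(p_{n+1})$ to the $n$th term of Eq. (11). These additions sum to $-z_N^2f(c)\le0$, so the inequality remains valid. We have $z_{n-1}^2\ge z_n^2-2z_nu_n$. Since $f$ is a concave quadratic, we also have
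$$f(p_{n+1})=f(\tilde p_n)+f'(\tilde p_n)\xi_n-\alpha\xi_n^2,\qquad f(\tilde p_n)\le f(p_n)+f'(p_n)(\ell_n-\theta).$$
The modified $n$th term is therefore at least
$$
\begin{aligned}
&\Big[\frac m2u_n^2-2z_nu_nf(p_n)+\theta z_n^2f'(p_n)\Big]+z_n\ell_n\big[1-z_nf'(p_n)\big]\\
&\qquad+\big[1-z_nf'(\tilde p_n)\big]z_n\xi_n+\alpha z_n^2\xi_n^2 .
\end{aligned}
$$
The first bracket is at least $z_n^2\big(\theta f'(p_n)-2f(p_n)^2/m\big)$. By Eq. (12), both terms on the first line are thus nonnegative. The second line equals $\psi_n(\xi_n)$ with $\beta_n=1-z_nf'(\tilde p_n)\in[0,2]$. Since $\xi_N=0$, Eq. (6) follows. ∎

## Appendix C: Proof of Lemma 3

We differentiate the price along $\Gamma_u=\Gamma+u(\hat\Gamma-\Gamma)$, $0\le u\le1$. All these matrices have the same support, and
$$\Gamma_u\ge\Gamma/2,\qquad|\hat\Gamma-\Gamma|\le2\varepsilon\Gamma_u .$$
There are finitely many possible supports on $K$ states. Hence there exist a multiple $r$ of the period and a number $\eta\in(0,1)$, depending only on $K$ and $\gamma_{\min}$, such that
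$$\Gamma_u^r(x,x')\ge\eta\quad\text{whenever }x\text{ and }x'\text{ lie in the same cyclic class.}\tag{13}$$
Let $M$ be the maximum of $P_x''(s)$ over all $x$ and $s\le\bar p/m$. All prices and expectations below refer to $\Gamma_u$. The proof has four steps.

**Step 1: a one-sided curvature bound.** For $0<q\le\bar b+A$, let $(s,y)$ be the minimizer at $(n,q,x)$. We define a curvature $G_n(q,x)$ and a feedback gain $k_n(q,x)$ by backward recursion. For $y>0$, put
$$g=\sum_{x'}\Gamma_u(x,x')G_{n+1}(y+a(x'),x'),$$
with $g=0$ if $n=N$. Then set
$$
(k,G)=\begin{cases}
\big(1,\ P_x''(s)\big),&y=0,\\[1mm]
(0,\ g),&y>0,\ s=0,\\[1mm]
\Big(\dfrac{g}{P_x''(s)+g},\ \dfrac{P_x''(s)\,g}{P_x''(s)+g}\Big),&y>0,\ s>0 .
\end{cases}
$$
Thus $0\le k\le1$ and $0\le G\le M$. We have $G=kP_x''(s)$ if $s>0$, and $G=(1-k)g$ if $y>0$. We claim that
$$0\le v_n(q',x)-v_n(q,x)\le\frac Mm\,G_n(q,x)(q'-q)\qquad\text{for }0<q<q'\le\bar b+A.\tag{14}$$

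Let $\Delta$ denote increments from $q$ to $q'$, so that $\Delta s,\Delta y\ge0$. If $s>0$, then $\Delta v\le M\Delta s\le\frac MmP_x''(s)\Delta s$. If $y>0$, then $\Delta v=\Delta w\le\frac Mmg\Delta y$ by induction. We combine these inequalities with weights $k$ and $1-k$, noting that an unavailable inequality has weight zero. This gives $\Delta v\le\frac MmG(\Delta s+\Delta y)$, which is Eq. (14).

**Step 2: the derivative of the price.** By Eq. (14) and Lemma 1, the prices and rates are Lipschitz in $(q,u)$, with a constant that may depend on $N$. We claim that, for almost every $(q,u)$,
$$\partial_qv_n=G_n,\qquad\partial_uv_n=(1-k_n)\,(\partial_uw_n)(y),\tag{15}$$
where the last expression is read as zero if $y=0$.

We use backward induction. On the set $\{y=0\}$ we have $v_n=P_x'(q)$, and on $\{s=0\}$ we have $v_n=w_n(q)$. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree, so Eq. (15) holds almost everywhere on these sets. On the remaining set, we differentiate $v_n=P_x'(s)=w_n(q-s)$. There $q=y+\sigma(w_n(y))$ is Lipschitz in $(y,u)$, so the exceptional null set of $w_n$ corresponds to a null set of $(q,u)$. This proves Eq. (15).

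Now run the optimal policy from $(n,q,x)$. Let $e\ge n$ be the first timeslot with $b_e=0$, or $N$ if there is none. Write $p_t$, $G_t$, and $k_t$ for the values along this trajectory up to $e$, and set $G_t=k_t=0$ for $t>e$. Let $\mathbb E_t$ denote conditional expectation at timeslot $t$, and put
$$\zeta_t=\prod_{i=n}^t(1-k_i),\qquad\zeta_{n-1}=1 .$$
Iterating Eq. (15), we obtain, almost everywhere,
$$\partial_uv_n(q,x)=\mathbb E\sum_{t=n}^{e-1}\zeta_td_t,\qquad d_t=\sum_{x'}(\hat\Gamma-\Gamma)(x_t,x')\,v_{t+1}(b_t+a(x'),x').\tag{16}$$
The rows of $\hat\Gamma-\Gamma$ sum to zero. Hence $|d_t|\le2\varepsilon\,\mathbb E_t|p_{t+1}-\mathbb E_tp_{t+1}|$.

**Step 3: price fluctuations are bounded by future curvature.** Fix $t<e$. From $(b_t,x_t)$, run a second, conditionally independent trajectory, which we mark by primes. Both input chains are continued beyond $N$. Let $T\ge1$ be the first $j$ with $x_{t+j}=x'_{t+j}$. By Eq. (13), even conditionally on the entire first trajectory,
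$$\Pr\{T\ge j\}\le\rho_j:=(1-\eta)^{\lfloor(j-1)/r\rfloor}.$$

Let $\tau=\min\{t+T,e,e'\}$. For $i<e$ we have $p_i=\theta+\mathbb E_ip_{i+1}$. Therefore, $p_i-p_i'$ is a martingale from $t+1$ to $\tau$, and
$$\mathbb E_t|p_{t+1}-\mathbb E_tp_{t+1}|\le\mathbb E_t|p_{t+1}-p'_{t+1}|\le\mathbb E_t|p_\tau-p'_\tau| .$$
There are three cases at $\tau$.

- If one buffer is emptied, its curvature is at least $m$, while $|p_\tau-p'_\tau|\le\bar p$.
- If neither is emptied and $\tau=N$, both prices equal $\theta+c$.
- Otherwise $x_\tau=x'_\tau$. The queue lengths are positive and differ by at most $(A+\bar p/m)(\tau-t)$, so Eq. (14) applies at the smaller one.

With $L_1=\frac Mm(A+\bar p/m)$, each case gives $|p_\tau-p'_\tau|\le L_1(\tau-t)(G_\tau+G'_\tau)$. Since $\tau-t=j$ implies $T\ge j$, symmetry yields
$$|d_t|\le4\varepsilon L_1\sum_{j\ge1}j\rho_j\,\mathbb E_tG_{t+j}.\tag{17}$$

**Step 4: the damped curvature has a bounded sum.** Let $Z_t=\zeta_{t-1}G_t\in[0,M]$. For $t<e$, the identity $G=(1-k)g$ gives $Z_t=\mathbb E_tZ_{t+1}$. Thus, $Z$ is a martingale up to $e$.

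Let $x^\circ$ minimize $P_x'(0)$. By Eq. (10), the case $y>0$, $s=0$ cannot occur in state $x^\circ$. In that state, therefore,
$$Z_t\le M\zeta_{t-1}k_t=M(\zeta_{t-1}-\zeta_t).$$
Let $Y_j$ count the visits to $x^\circ$ in timeslots $n,\dots,n+j-1$. Optional stopping and telescoping give
$$\mathbb E\sum_{t=n}^eZ_t=\mathbb E[Z_e(e-n+1)],\qquad \mathbb E[Z_eY_{e-n+1}]=\mathbb E\sum_{t=n}^eZ_t\mathbf 1_{\{x_t=x^\circ\}}\le M .$$

By Eq. (13), $Y_j$ stochastically dominates a binomial variable with $(\lfloor j/r\rfloor-1)^+$ trials and success probability $\eta$. Put $U=\sup_{j\ge0}(j-2rY_j/\eta)$. Hoeffding's inequality gives
$$\mathbb EU\le\sum_{j\ge1}j\Pr\{Y_j<\eta j/(2r)\}\le L_2,$$
where $L_2$ depends only on $r$ and $\eta$. Since $e-n+1\le2rY_{e-n+1}/\eta+U$ and $Z_e\le M$, we obtain
$$\mathbb E\sum_{t\ge n}Z_t\le L_3:=M(2r/\eta+L_2).$$

The sequence $\zeta_t$ is nonincreasing and lies in $[0,1]$. Hence, for each $j\ge1$,
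$$\sum_{t\ge n}\zeta_tG_{t+j}\le\sum_{t\ge n}Z_{t+j}+M\sum_{t\ge n}(\zeta_t-\zeta_{t+j-1})\le\sum_{t\ge n}Z_t+Mj .$$
Combining this with Eqs. (16) and (17), we conclude that, almost everywhere,
$$|\partial_uv_n(q,x)|\le L_0\,\varepsilon,\qquad L_0=4L_1\sum_{j\ge1}j\rho_j(L_3+Mj)<\infty .$$
The constant $L_0$ involves neither $\mu$ nor $N$. Integration over $u$ proves the lemma for almost every $q$, and continuity extends it to all $q\in[0,\bar b+A]$. ∎

## References

[1] X. Zhao, W. Chen, J. Lee, and N. B. Shroff, "Delay-optimal and energy-efficient communications with Markovian arrivals," arXiv:1908.11797, 2019.

[2] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, 2002.

[3] N. Salodkar, A. Bhorkar, A. Karandikar, and V. S. Borkar, "An on-line learning algorithm for energy efficient delay constrained scheduling over a fading channel," *IEEE J. Sel. Areas Commun.*, vol. 26, no. 4, 2008.

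[4] N. Mastronarde and M. van der Schaar, "Fast reinforcement learning for energy-efficient wireless communication," *IEEE Trans. Signal Process.*, vol. 59, no. 12, 2011.

[5] M. G. Bhat, S. Moothedath, and P. Chaporkar, "Post-decision state-based online learning for delay-energy-aware flow allocation in wireless systems," arXiv:2601.03108, 2026.

[6] M. J. Neely, "Energy-aware wireless scheduling with near optimal backlog and convergence time tradeoffs," arXiv:1411.4740, 2014.

[7] T. Jaksch, R. Ortner, and P. Auer, "Near-optimal regret bounds for reinforcement learning," *J. Mach. Learn. Res.*, vol. 11, 2010.

[8] J. Anselmi, B. Gaujal, and L.-S. Rebuffi, "Reinforcement learning in a birth and death process: Breaking the dependence on the state space," in *Proc. NeurIPS*, 2022.

[9] T. Z. Ornee, C. Kam, and N. B. Shroff, "Online scheduling for throughput maximization of time-varying Markovian channels with unknown statistics," arXiv:2608.19398, 2026.

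[10] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *Proc. COLT*, 2010.

[11] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," in *Proc. NeurIPS*, 2019.

[12] D. J. Foster and M. Simchowitz, "Logarithmic regret for adversarial online control," in *Proc. ICML*, 2020.

[13] O. Besbes and A. Muharremoglu, "On implications of demand censoring in the newsvendor problem," *Management Science*, vol. 59, no. 6, 2013.

[14] A. R. Barron and T. M. Cover, "A bound on the financial value of information," *IEEE Trans. Inf. Theory*, vol. 34, no. 5, 1988.

[15] T. M. Cover, "Universal portfolios," *Mathematical Finance*, vol. 1, no. 1, 1991.

[16] N. Merhav and M. Feder, "Universal prediction," *IEEE Trans. Inf. Theory*, vol. 44, no. 6, 1998.

[17] T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson, "Fast rates in statistical and online learning," *J. Mach. Learn. Res.*, vol. 16, 2015.

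[18] V. Vovk, "A game of prediction with expert advice," *J. Comput. Syst. Sci.*, vol. 56, no. 2, 1998.

[19] C. D. Carroll and M. S. Kimball, "On the concavity of the consumption function," *Econometrica*, vol. 64, no. 4, 1996.

[20] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, no. 1, 1958.

[21] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, 1995.
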